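# Computing outbreak size with edge differential privacy when infectious periods are random

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nguyen and Vullikanti showed that the expected size of an outbreak started from $s$ random sources in an $n$-vertex network can be released under edge differential privacy with additive error $O(n/s)$, when everyone is infectious for exactly one time step. We show that this guarantee fails as soon as the infectious period is random, and we determine what replaces it. In the discrete-time SIR model, fix a transmission probability in $(0,1)$, any non-constant distribution of the infectious period, and small constant privacy parameters. With $\sigma=s/n$, the optimal worst-case additive error is $n^{1-\Theta(\sigma\log(e/\sigma))}$, up to constant factors. Sublinear error is therefore possible if and only if $s\gg n/(\log n\log\log n)$. The optimal multiplicative approximation ratio is $\Theta(1+n/(s\log n\log\log n))$. Both upper bounds are attained in polynomial time. For one source, linear error is necessary even on regular spectral expanders whose constant degree and spectral gap depend on the disease parameters.

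## 1 Introduction

Network-based epidemic models take a contact graph as input, and contact data is sensitive. Li et al. (2024) asked how accurately the expected outbreak size can be published under edge differential privacy. They proved that a fixed source forces additive error $\Omega(n)$, but that random sources help: with $s$ of them, one edge changes the expected outbreak size by only $O(n/s)$. They also gave an algorithm with polylogarithmic additive error for a class of regular spectral expanders.

These results concern the Independent Cascades (IC) model, which is the Susceptible-Infected-Recovered (SIR) model with an infectious period of one step. In most uses of the SIR model the period is random. For example, it is geometric if people recover with a fixed probability at each step. We study how far the guarantees extend to this setting.

### 1.1 Our Contributions

We fix the transmission probability, the distribution of the infectious period, and privacy parameters $\epsilon\le 1/2$ and $\delta\le 1/100$. Write
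$$\sigma=s/n,\qquad h(\sigma)=\sigma\ln(e/\sigma),\qquad \Lambda=\ln n\cdot\ln\ln n .$$
Our results for general undirected graphs form the last column of the table. The middle column is explained in Section 2.3.

| | Constant period | Any non-constant period |
|---|---|---|
| Additive error, up to constant factors | $O(n/s)$ | $n^{1-\Theta(h(\sigma))}$ |
| Error $o(n)$ is possible | if $s\to\infty$ | if and only if $s\Lambda/n\to\infty$ |
| Approximation ratio | $O(1)$ | $\Theta(1+n/(s\Lambda))$ |

The lower bounds apply, for instance, if each person is infectious for two steps with probability $0.01$ and for one step otherwise. Even when the sources are a small constant fraction of the population, the error is polynomial in $n$, whereas it is $O(1)$ in the IC model.

For every non-constant period, we also construct two regular spectral expanders of constant degree that differ in four edges. With one random source, the expected outbreak size is $O(\Lambda^2)$ on the first and $\Omega(n)$ on the second. Li et al. ask whether edge expansion suffices for sublinear error in their model. For random periods, the answer is no. Our expanders have a small constant spectral gap, so this does not rule out algorithms for much stronger expanders.

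The lower bounds (Section 5) use the fact that a random period lets an undirected graph transmit better in one direction than in the other. We amplify this asymmetry into one-way links. Through them, a single vertex can infect $\Omega(n)$ people, each of whom is reachable from only about $\Lambda$ vertices. The upper bounds (Sections 3 and 4) show that no graph does substantially better. The infection must pass through $\Omega(\log n)$ stages, and it is likely to die out unless the stages contain $\Omega(\log\log n)$ vertices on average.

### 1.2 Related Work

The closest work is Li et al. (2024). We know of no earlier bounds for privately estimating outbreak size from random sources when periods are random. Hod et al. (2026) empirically evaluate epidemic simulations on private synthetic networks, and Liu et al. (2023) study private seed selection.

It is well known that random periods lead to a dependent directed percolation model (Kuulasmaa, 1982; Kenah and Robins, 2007; see also Hiraoka and Saramäki, 2026). Liu et al. (2025) show that on directed graphs the IC model can spread much further than the matching SIR model. Their comparison fixes the graph and changes the model, whereas ours changes one undirected edge. For bond percolation on bounded-degree expanders, Alon et al. (2004) proved that the second largest component is sublinear. Krivelevich et al. (2020) showed that it can have size $n^a$ for any $a<1$.

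We borrow several ideas: reverse reachable sets (Borgs et al., 2014), the equivalence of directed and undirected exploration (McDiarmid, 1980), the counting argument in the sampling lemma of Karger et al. (1995), and series-parallel amplification (Moore and Shannon, 1956).

## 2 Preliminaries

### 2.1 SIR Model

Fix $p\in(0,1)$ and a random variable $R$ with values in $\{1,2,\dots\}$. Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. Each vertex $x$ has an independent copy $R_x$ of $R$. Once infected, $x$ is infectious for $R_x$ steps and then recovers. In each of these steps it infects each susceptible neighbor independently with probability $p$.

We use the standard static description of this process. Put $T_x=1-(1-p)^{R_x}$. Each edge gives two arcs, and the arc $(x,y)$ is *open* if $U_{xy}\le T_x$, where the $U_{xy}$ are independent and uniform on $[0,1]$. We call $T_x$ and $(U_{xy})_y$ the *variables of $x$*. Write $x\to y$ if there is an open path, possibly trivial, from $x$ to $y$. Then $y$ is eventually infected exactly when a source lies in
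$$I(y)=\{x:x\to y\}.$$

We will use Harris's inequality (Harris, 1960). For independent real random variables, two increasing events are positively correlated, as are two decreasing events. An increasing event and a decreasing event are negatively correlated. Here "increasing" means increasing in the $T_x$ and the $-U_{xy}$.

### 2.2 Differential Privacy Model

An algorithm $M$ is *$(\epsilon,\delta)$-edge differentially private* if $\Pr[M(G)\in S]\le e^\epsilon\Pr[M(G')\in S]+\delta$ for all measurable $S$ and all $G,G'$ differing in one edge. The *global sensitivity* of a statistic is its largest change between two such graphs.

Throughout, we fix $\epsilon\in(0,1/2]$ and $\delta\in[0,1/100]$, and "private" refers to these parameters. Our algorithms satisfy the definition with $\delta=0$. The positive constants $c,C$, and those in asymptotic notation, depend only on $p$, $\epsilon$ and the law of $R$. They may change from line to line. We always assume that $n$ is sufficiently large. Sampling $T_x$, a uniform variable or a Laplace variable counts as one operation.

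**Lemma 2.1.** *Let $G,G'$ differ in at most four edges and let $M$ be private. If $\Pr[M(G)\in S]\le 0.1$, then $\Pr[M(G')\in S]<0.9$.*

*Proof.* Applying the definition four times gives the bound $0.1e^2+0.01(1+e^{1/2}+e+e^{3/2})<0.84$. □

### 2.3 Problem Definition

The sources are $s$ independent uniform vertices, where $1\le s\le n$. The expected outbreak size is
$$f_s(G)=\sum_{y\in V}\mathbb E\Big[1-\big(1-|I(y)|/n\big)^s\Big].\tag{1}$$
Note that $f_1\le f_s\le sf_1$, and that $nf_1(G)$ is the expected number of pairs $(x,y)$ with $x\to y$.

**Definition 2.2.** *An algorithm $M$ is an $(\alpha,\beta)$-approximation on a class of graphs if, for every $G$ in the class, $f_s(G)\le M(G)\le\alpha f_s(G)+\beta$ with probability at least $0.9$.*

If $R$ is constant, the final size is that of an IC model, and Li et al. (2024, Theorem 3.2) obtain additive error $O(n/s)$. An $(O(1),0)$-approximation is also easy in this case. With $g(j)=1-(1-j/n)^s$, a percolation component of size $j$ contributes $jg(j)$ to $f_s$. Since $g$ is increasing and subadditive, $(i+j)g(i+j)\le 2(ig(i)+jg(j))$. So one edge at most doubles $f_s$, and it suffices to add Laplace noise to $\ln f_s$ and rescale.

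**From now on we assume that $R$ is not constant.**

## 3 Analysis of Global Sensitivity

An edge at $v$ matters to $y$ only if $v\in I(y)$ and no source lies in $I(y)$. We therefore bound
$$N_v(k)=\sum_{y\in V}\Pr\big[v\in I(y),\ |I(y)|\le k\big].$$
In the IC model this is at most $k$, by symmetry. For random periods, define
$$q=\mathbb E\big[1-(1-p)^{R-1}\big]\in(0,1),\qquad L=\Big\lfloor\frac{\ln n}{2\ln(1/q)}\Big\rfloor,\qquad b=\frac4p\ln\frac1{1-q}.$$

**Lemma 3.1.** *For every graph, every vertex $v$ and every $k>0$,*
$$N_v(k)\le k\sqrt n+n\exp\Big(-\frac L2e^{-bk/L}\Big)+ne^{-k/4}.$$

*Proof.* Separate the first infectious step from the others. Each arc is *early* independently with probability $p$. Independently of this, given the periods, each arc $(x,y)$ is *late* independently with probability $1-(1-p)^{R_x-1}$. An arc is open if it is early or late. Harris's inequality applies to late arcs just as it does to open arcs.

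Replace the early arcs by a random set $\omega\subseteq E$ of edges usable in both directions, containing each edge independently with probability $p$. For each fixed $y$, this preserves the law of $I(y)$. To see this, condition on the late arcs and grow $I(y)$ from $\{y\}$. Repeatedly examine a new edge with exactly one end in the current set, and add the other end if the inward arc is open. No edge is examined twice, so the process has the same law in both models. Thus $N_v(k)$ is unchanged, and we work in the new model.

For a given $y$, let $A_i$ be the set of vertices that reach $y$ using edges of $\omega$ and at most $i$ late arcs. Then $A_0$ is the $\omega$-component of $y$. We obtain $A_{i+1}$ from $A_i$ by adding the $\omega$-components that send a late arc into $A_i$.

*Case 1: $v\in A_L$.* Condition on $\omega$, and let $A$ be a union of $\omega$-components. For $z\in A$, let $\mathcal R(A,z)$ be the event that every vertex of $A$ reaches $z$ inside $A$. Let $\mathcal B(A)$ be the event that no late arc enters $A$. These events depend on the variables of disjoint vertex sets, so
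$$\Pr[I(z)=A]=\Pr[\mathcal R(A,z)]\Pr[\mathcal B(A)].\tag{2}$$

Call $(A,y)$ *near* if $G[A]$ contains a simple path between $y$ and $v$ with at most $L$ edges outside $\omega$. In the present case $(I(y),y)$ is near. For a near pair, a fixed such path is open from $y$ to $v$ with probability at least $q^L\ge n^{-1/2}$. This event and $\mathcal R(A,y)$ are increasing, and together they imply $\mathcal R(A,v)$. By Harris's inequality and (2),
$$\Pr[I(y)=A]\le\sqrt n\,\Pr[I(v)=A].$$
Sum over the near pairs with $|A|\le k$. Each $A$ occurs for at most $k$ choices of $y$, so Case 1 contributes at most $k\sqrt n$ to $N_v(k)$.

*Case 2: $v\in I(y)\setminus A_L$.* Now $A_{i+1}\ne A_i$ for $0\le i\le L$. Let $F_i$ be the set of edges between $A_i\setminus A_{i-1}$ and $V\setminus A_i$, where $A_{-1}=\emptyset$. Call step $i$ *thin* if $|F_i|\le 4k/(pL)$.

Condition on $\omega,A_0,\dots,A_i$. The only resulting condition on the variables of vertices outside $A_i$ is that they send no late arc into $A_{i-1}$. This is a decreasing event. By Harris's inequality, the conditional probability that no inward arc of $F_i$ is late is at least $(1-q)^{|F_i|}$, and in that event $A_{i+1}=A_i$. So each thin step ends the growth with conditional probability at least $e^{-bk/L}$. The probability of growing through at least $L/2$ thin steps is therefore at most $\exp(-\frac L2e^{-bk/L})$.

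Otherwise more than $L/2$ of the steps $0,\dots,L$ are not thin, so $\sum_i|F_i|>2k/p$. To bound the probability of this, condition on the late arcs instead, and construct $A_0,A_1,\dots$ in order. Reveal whether an edge belongs to $\omega$ only when it has exactly one end in the current set, one edge at a time. The answers are independent, each is positive with probability $p$, and each positive answer adds a new vertex. The sets $F_i$ are disjoint, and all their edges are revealed. If also $|I(y)|\le k$, then the first $\lceil 2k/p\rceil$ answers include at most $k$ positive ones. By the Chernoff bound, this has probability at most $e^{-k/4}$.

Summing the last two bounds over $y$ completes the proof. □

**Theorem 3.2.** *For $1\le s\le n$, the global sensitivity of $f_s$ is at most $Cn^{1-ch(\sigma)}$.*

*Proof.* Couple $G$ and $G+uv$ by using the same variables. The new edge can only enlarge $I(y)$, and it has no effect on $I(y)$ unless that set already contains $u$ or $v$. By (1), for every $k>0$,
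$$0\le f_s(G+uv)-f_s(G)\le N_u(k)+N_v(k)+ne^{-\sigma k}.$$
Take $k=\frac L{2b}\ln(e/\sigma)$. The last term equals $ne^{-Lh(\sigma)/(2b)}$. We have $h(\sigma)\le1$ and $h(\sigma)\le2\sqrt{\sigma/e}=2e^{-bk/L}$. Hence the three terms in Lemma 3.1 are at most $C\sqrt n\ln^2n$, $ne^{-Lh(\sigma)/4}$ and $ne^{-Lh(\sigma)/(8b)}$. The result follows because $L=\Theta(\ln n)$. □

## 4 Polynomial-time Algorithms

We apply the Laplace mechanism (Dwork et al., 2006) to a simulation average. Our sensitivity bounds hold only in expectation, so we first check that sampling preserves privacy.

**Lemma 4.1.** *Let $F(G)$ be the mean of a $[0,n]$-valued variable that can be sampled in polynomial time. Suppose that $F$ has global sensitivity at most $\Delta\in[1,n]$. Then a polynomial-time $(\epsilon,0)$-private algorithm estimates $F$ with expected error $O(\Delta)$.*

*Proof.* Let $\tilde F$ be the average of $n^4$ samples, and let $\kappa=\epsilon/(3\Delta)$. Output $\tilde F+\mathrm{Lap}(1/\kappa)$. Hoeffding's inequality gives $\Pr[|\tilde F-F|>1/2]\le2e^{-n^2/2}$. This proves the error bound, and also shows that
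$$\mathbb E\,e^{\kappa|\tilde F-F|}\le e^{\kappa/2}+2e^{n-n^2/2}\le e^\kappa .$$
By Jensen's inequality, $\mathbb E\,e^{-\kappa|\tilde F-F|}\ge e^{-\kappa}$. So the output density is pointwise within a factor $e^\kappa$ of the density of $F+\mathrm{Lap}(1/\kappa)$. The densities on neighboring graphs are then within a factor $e^{\kappa\Delta+2\kappa}\le e^\epsilon$. □

**Theorem 4.2.** *For $1\le s\le n$, there are polynomial-time $(\epsilon,0)$-private algorithms that, on all graphs, give*

*(a) expected additive error at most $Cn^{1-ch(\sigma)}$;*

*(b) an $(\alpha,0)$-approximation with $\alpha=O(1+n/(s\Lambda))$.*

*Proof.* Part (a) follows from Theorem 3.2 and Lemma 4.1.

For (b), let $k_0=\frac L{2b}\ln\ln n=\Theta(\Lambda)$ and $k=\min(k_0,1/\sigma)\ge1$. Define
$$F(G)=\sum_y\mathbb E\min\big(1,|I(y)|/k\big).$$
By the coupling above and Lemma 3.1, the global sensitivity of $F$ is at most
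$$2\max_{G,v}N_v(k_0)\le Cne^{-c\sqrt{\ln n}}=o(n/\Lambda).$$
On the other hand, $F\ge n/k=\Omega(n/\Lambda)$. So Lemma 4.1 gives a private estimate $\hat F$ that lies in $[F/2,2F]$ with probability $1-o(1)$.

For $0\le j\le n$, the quantity $1-(1-j/n)^s$ lies between $\frac12\min(1,\sigma j)$ and $\min(1,\sigma j)$. Since $\sigma k\le1$, this gives $f_s\le F\le 2f_s/(\sigma k)$. The output $2\hat F$ therefore achieves $\alpha=8/(\sigma k)=O(1+n/(s\Lambda))$. □

## 5 Lower Bounds

We now show that both parts of Theorem 4.2 are tight. This section uses only that the $T_x$ are independent copies of a non-constant variable $T\in(0,1]$. Let $m=\mathbb E T\in(0,1)$ and $\xi=10^{-6}$.

### 5.1 One-way Links

A *link* is a connected graph with two terminals, whose other vertices are called interior. Each link we use has an increasing event, called *leaking*, that depends only on the variables of its interior vertices.

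**Lemma 5.1.** *There are two links of constant size, each leaking with probability at most $\xi$, with the following properties.*

*(a) The **diode** has terminals called its tail and head. It contains an open path from tail to head with probability at least $1-\xi/128$. It contains an open path from head to tail only if it leaks.*

*(b) The **insulator** contains an open path between its terminals, in either direction, only if it leaks.*

*Proof.* A *diamond* is the complete graph on $x,y,z,z'$ with the edge $yz'$ removed. Let $g_j=\mathbb E[T(1-T)^j]$, so that $g_0=m$. Splitting according to the first open arc out of the starting vertex gives
$$\pi_+:=\Pr[x\to y]=m+mg_1+m^2g_2,\qquad \pi_-:=\Pr[y\to x]=m+g_1(m+mg_1).$$
Thus $\pi_+-\pi_-=m(g_0g_2-g_1^2)$. This is positive by the Cauchy–Schwarz inequality, because $\sqrt T$ and $\sqrt T(1-T)$ are not proportional.

A *strand* consists of $j$ diamonds in series, with the vertex $y$ of each identified with the vertex $x$ of the next. Crossings of different diamonds in a given direction use the variables of disjoint vertex sets. So a strand is crossed forward with probability $\pi_+^j$ and backward with probability $\pi_-^j$.

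The diode consists of $J=\lfloor\xi\pi_-^{-j}\rfloor$ disjoint strands, a tail adjacent to all their first vertices, and a head adjacent to all their last vertices. It leaks if some strand is crossed backward, which has probability at most $\xi$. The tail fails to reach the head with probability $\mathbb E(1-Tm\pi_+^j)^J$. Since $J\pi_+^j\to\infty$ and $T>0$, this tends to zero as $j\to\infty$. A large constant $j$ proves (a).

For (b), take a path with $j$ edges between interior vertices. It leaks if these edges are all open in one direction or all open in the other. This has probability at most $2m^j\le\xi$ for large $j$. □

### 5.2 The Construction

By Friedman (2008), for every sufficiently large $w$ there is a $64$-regular graph $\Gamma_w$ on $[w]$ whose nontrivial adjacency eigenvalues have absolute value at most $16$. The standard spectral bounds on expansion (see Hoory et al., 2006) give two properties. A set $S$ with $|S|\le w/8$ has at least $4|S|$ vertices adjacent to it. A set $S$ with $|S|\le w/2$ has at least $24|S|$ boundary edges.

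The construction has integer parameters $r$ and $\ell$, where $r$ is at least a large constant $r_0$ and $2^\ell\ge r$. Put $w=8r$ and $Q=2^\ell w$.

1. Take two complete binary trees of height $\ell$, called the *collector* and the *spreader*.
2. Replace each tree node $z$ by $w$ vertices $(z,i)$, $i\in[w]$, called *sites*.
3. Whenever $z'$ is a child of $z$ and $i,i'$ are adjacent in $\Gamma_w$, join $(z,i)$ and $(z',i')$ by a new diode. Diodes point toward the root in the collector and away from the root in the spreader.

Call the result $G_0$. Let $G_1$ be obtained from $G_0$ by placing $\Gamma_{2Q}$ on the $2Q$ leaf sites, with each edge replaced by an insulator. Both graphs have $\Theta(Q)$ vertices and bounded degree. The *skeleton* of either graph has the sites as vertices and the links as edges. It has fewer than $4Q$ vertices and maximum degree at most $192$.

A site is *good* if every diode with that site as its tail contains an open path from tail to head. Sites are good independently, each with probability at least $1-\xi$. Let $\mathcal F$ be the information specifying which sites are good. A *good path* follows diodes forward and uses only good tails.

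Let $u$ be a root site of the collector and $v$ a root site of the spreader. Let $X$ be the set of collector leaf sites with a good path to $u$. Let $Y$ be the set of spreader leaf sites with a good path from $v$. Then $X$, $Y$ and the variables of $u$ are independent.

**Lemma 5.2.** *For a suitable choice of $u$, both $\mathbb E|X|$ and $\mathbb E|Y|$ are at least $\frac Q{16}(1-4^{-r})^\ell$.*

*Proof.* Fix a root-leaf branch of either tree, traversed in the direction of the diodes, and a site at its start. Let $S_i$ be the set of sites reached from it by good paths of length $i$ along the branch. Put $r_i=\min(2^i,r)$.

Suppose that $|S_i|\ge r_i$, and select $r_i$ of these sites. Their states are independent of the earlier steps. More than half of them fail to be good with probability at most $2^{r_i}\xi^{r_i/2}\le4^{-r_i}$. If at least half are good, the expansion of $\Gamma_w$ gives $|S_{i+1}|\ge2r_i\ge r_{i+1}$. Hence
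$$\mathbb E|S_\ell|\ge r\prod_{i<\ell}(1-4^{-r_i})\ge\frac r2(1-4^{-r})^\ell .$$
For $Y$, sum over the $2^\ell$ branches. For $X$, sum over the $Q$ starting sites and average over the $w$ choices of $u$. □

We fix this choice of $u$. The next lemma shows that leaks create few additional connections.

**Lemma 5.3.** *(a) In $G_0$, every spreader site $y$ satisfies $\mathbb E[\,|I(y)|\mid\mathcal F]\le C_0\ell w$, for a constant $C_0$.*

*(b) The expected number of pairs $x\to y$ is $O(Q\ell w)$ in $G_0$ and $O(Q\ell^2w^2)$ in $G_1$. This remains true if a bounded number of graphs of bounded size are attached to each vertex, each by a single edge.*

*Proof.* We first claim that, given $\mathcal F$, any $j$ specified links all leak with probability at most $(2\xi)^j$. Group the diodes by their tails. The groups and the insulators are conditionally independent. Without conditioning, $j'$ diodes in one group all leak with probability at most $\xi^{j'}$. Conditioning on a good tail at most doubles this. Conditioning on the complementary event, which is decreasing, cannot increase it by Harris's inequality. This proves the claim.

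Give a site at height $j$ the *level* $t=-j$ in the spreader and $t=j$ in the collector. A forward step through a diode raises the level by one, a backward step lowers it by one, and an insulator joins two sites of level zero. If $x\to y$ for sites $x,y$, then there is a simple skeleton path from $x$ to $y$ on which every step other than a forward step uses a leaking link. Give a skeleton path with $j$ non-forward steps the weight $(2\xi)^j$.

Call a simple path *non-rising* if its final level is at most its initial level. At most half of its steps are forward. Let $B(x,y)$ be the total weight of the non-rising paths from $x$ to $y$, including the trivial path if $x=y$. Every row and column of the matrix $B$ has sum at most
$$\sum_{j\ge0}\big(192\sqrt{2\xi}\big)^j\le2 .$$

Define two $0/1$ matrices. Let $P(x,y)=1$ if $x,y$ are spreader sites and the node of $x$ is a proper ancestor of the node of $y$. Let $P'(x,y)=1$ if they are collector sites and the node of $y$ is a proper ancestor of the node of $x$. The columns of $P$ and the rows of $P'$ have sums at most $\ell w$. We claim that
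$$\Pr[x\to y\mid\mathcal F]\le\begin{cases}B(x,y)&\text{if }t(y)\le t(x),\\ (BPB)(x,y)&\text{if }t(x)<t(y)\le0,\\ (BP'B)(x,y)&\text{if }0\le t(x)<t(y),\\ (BPBP'B)(x,y)&\text{if }t(x)<0<t(y).\end{cases}\tag{3}$$

The first case is a union bound. In the second and third cases, take a skeleton path as above. Let $x'$ be its last site of level $t(x)$, and let $y'$ be the first site of level $t(y)$ after $x'$. The sites strictly between $x'$ and $y'$ have levels strictly between $t(x)$ and $t(y)$. So this segment uses no insulator, and it projects to a walk in one tree. In the second case the walk stays below the node of $x'$, so $P(x',y')=1$. In the third case it stays below the node of $y'$ until its last step, so $P'(x',y')=1$. The segments from $x$ to $x'$ and from $y'$ to $y$ are non-rising and share no link. A union bound over these two segments proves (3).

In the fourth case, cut the path at four sites: the last of level $t(x)$, the first of level zero after that, the last of level zero, and the first of level $t(y)$ after that. The first, third and fifth segments are non-rising and share no link. As before, the ends of the second and fourth segments are related by $P$ and $P'$, respectively. This proves (3). The fourth case has probability zero in $G_0$, where the two trees are disconnected.

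By (3), a spreader site is reached from at most $2+4\ell w$ sites in conditional expectation. Summed over all pairs of sites, the first three cases contribute $O(Q\ell w)$ and the fourth contributes $O(Q\ell^2w^2)$.

Finally, deleting the sites leaves components of bounded size, each adjacent to at most two sites, and each site is adjacent to a bounded number of them. An open path either stays in one such component, or has a first and a last site. So counting all vertices multiplies the bounds by at most a constant. Graphs attached by single edges do not affect the argument, since a simple path between sites never enters them. □

### 5.3 Lower Bounds for General Graphs

For a given $r=O(\ln n)$, choose the largest $\ell$ for which $G_0$ has at most $n$ vertices. Add isolated vertices to obtain an $n$-vertex graph $G$, and let $G'=G+uv$. Then $Q=\Theta(n)$, $\ell\le\log_2n$ and $2^\ell\ge r$.

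**Theorem 5.4.** *For $1\le s\le n$, the global sensitivity of $f_s$ is at least $cn^{1-Ch(\sigma)}$. Every private algorithm has expected additive error at least $cn^{1-Ch(\sigma)}$ on some graph of maximum degree at most $C$.*

*Proof.* Take $r=r_0+\lceil\ln(1/\sigma)\rceil$. Then $4^{-r}\le\sigma/4$, so $(1-4^{-r})^\ell\ge e^{-\sigma\ell/3}\ge n^{-\sigma/2}$. By Lemma 5.2, $\mathbb E|X|$ and $\mathbb E|Y|$ are at least $cn^{1-\sigma/2}$.

Put $K=2C_0\ell w=O(\ln n\cdot\ln(e/\sigma))$. Let $Y'$ be the set of $y\in Y$ with $|I(y)|\le K$ in $G$. Since $\mathcal F$ determines $Y$, Lemma 5.3(a) and Markov's inequality give $\mathbb E|Y'|\ge\mathbb E|Y|/2$.

Let $y\in Y'$. Suppose that the arc $(u,v)$ is open, the first source lies in $X$, and the other sources avoid $I(y)$. Then $y$ is infected in $G'$. It is not infected in $G$, where the collector is disconnected from the spreader. The sets $X$ and $Y'$ and the arc $(u,v)$ are independent. Since adding an edge never prevents an infection,
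$$f_s(G')-f_s(G)\ge m\,\frac{\mathbb E|X|}n\,\mathbb E|Y'|\,\Big(1-\frac Kn\Big)^{s}\ge cn^{1-\sigma}e^{-2\sigma K}\ge cn^{1-Ch(\sigma)} .$$

Apply Lemma 2.1 to the set of outputs above the midpoint of $f_s(G)$ and $f_s(G')$. On one of the two graphs, the error is at least half their difference with probability at least $0.1$. □

The function $h$ is increasing, and $h(a/\Lambda)\ln n\to a$ for each constant $a>0$. So Theorems 4.2(a) and 5.4 show that error $o(n)$ is possible exactly when $s\Lambda/n\to\infty$.

**Theorem 5.5.** *For $1\le s\le n$, every private $(\alpha,\beta)$-approximation on graphs of maximum degree at most $C$ satisfies $\alpha s\Lambda+\beta\ge cn$.*

*Proof.* Take $r=r_0+\lceil\ln\ln n\rceil$. Then $\ell w=O(\Lambda)$ and $(1-4^{-r})^\ell\ge c$. Lemma 5.3(b) gives $f_s(G)\le sf_1(G)\le Cs\Lambda$. Lemma 5.2 gives
$$f_s(G')\ge f_1(G')\ge m\,\mathbb E|X|\,\mathbb E|Y|/n\ge cn .$$
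By Lemma 2.1, the intervals of acceptable outputs for $G$ and $G'$ must intersect. Hence $\alpha f_s(G)+\beta\ge f_s(G')$. □

With $\beta=0$ we also have $\alpha\ge1$, so this matches Theorem 4.2(b).

### 5.4 Lower Bound for Expanders

An *$(n,d,\lambda)$-spectral expander* is a $d$-regular graph on $n$ vertices whose nontrivial normalized adjacency eigenvalues have absolute value at most $\lambda$.

**Theorem 5.6.** *There are constants $d$ and $\lambda<1$, depending on $p$ and the law of $R$, with the following property. For infinitely many $n$, there are $(n,d,\lambda)$-spectral expanders $G,G'$ that differ in four edges and satisfy $f_1(G)\le C\Lambda^2$ and $f_1(G')\ge cn$. For these $n$, every private $(\alpha,\beta)$-approximation on $(n,d,\lambda)$-spectral expanders satisfies $\alpha s\Lambda^2+\beta\ge cn$.*

*Proof.* Start from $G_1$, with $\ell$ large and $r=r_0+\lceil\ln\ell\rceil$. Fix an odd constant $d\ge7$ that exceeds its maximum degree. A *cap* is the complement of the $(d+2)$-vertex graph consisting of a two-edge path and $(d-1)/2$ further disjoint edges. One vertex of a cap, its *tip*, has degree $d-1$, and the others have degree $d$. Join each vertex $x$ of $G_1$ to the tips of $d-\deg(x)$ new caps. The resulting graph $G$ is $d$-regular and has $n=\Theta(Q)$ vertices. Moreover $\ell w=O(\Lambda)$, so Lemma 5.3(b) gives $f_1(G)\le C\Lambda^2$.

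Choose one cap at $u$ and one at $v$, with tips $z$ and $z'$. Choose edges $zy$ and $z'y'$ inside these caps, and replace them by $zz'$ and $yy'$. This gives a $d$-regular graph $G'$. The path $u,z,z',v$ is open with probability $m^3$, independently of $X$ and $Y$. By Lemma 5.2, $f_1(G')\ge m^3\,\mathbb E|X|\,\mathbb E|Y|/n\ge cn$. The bound on $(\alpha,\beta)$ follows from Lemma 2.1 as before. It remains to check expansion.

Let $Z$ be the set of leaf sites, and let $S$ be a set of sites with $|S\cap Z|\le|Z|/2$. Write $\partial S$ for its edge boundary in the skeleton. The insulators give $|\partial S|\ge24|S\cap Z|$. Next orient all the other skeleton edges toward the leaves. Out-degree minus in-degree is then at least $64$ at non-leaf sites and equals $-64$ at leaf sites. So $|\partial S|\ge64|S\setminus Z|-64|S\cap Z|$. Together these inequalities give $|S|\le|\partial S|$.

Let $G^-$ consist of the edges common to $G$ and $G'$. A cap with one edge removed has minimum degree at least $d-2>(d+2)/2$, so it is connected and contains a triangle. The edges of $G^-$ therefore split into connected *pieces* of bounded size. A piece is either a link together with the caps at its interior vertices, or a site together with one of its caps.

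Let $W$ be a vertex set and $S$ the set of its sites. Replacing $W$ by its complement if necessary, assume that $|S\cap Z|\le|Z|/2$. Every piece that meets both $W$ and its complement contains an edge of the boundary $\partial W$ in $G^-$. In particular, $|S|\le|\partial S|\le|\partial W|$. Every vertex of $W$ lies in such a piece or in a piece containing a site of $S$. Thus $|W|\le C|\partial W|$, and both $G$ and $G'$ have edge expansion at least $c$. By Cheeger's inequality, their second normalized eigenvalues are at most $1-c^2/(2d^2)$.

For the least eigenvalue, note that every vertex $x$ lies on a closed odd walk of bounded length in $G^-$. For a real function $\phi$ on the vertices, $2\phi(x)$ is the alternating sum of $\phi(a)+\phi(a')$ over the edges $aa'$ of this walk. Since degrees are bounded, each edge lies on a bounded number of these walks. By the Cauchy–Schwarz inequality,
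$$\sum_x\phi(x)^2\le C\sum_{aa'\in E(G^-)}\big(\phi(a)+\phi(a')\big)^2 .$$
So the least normalized eigenvalues of $G$ and $G'$ are at least $-1+1/(Cd)$. □

## 6 Conclusion

In the discrete-time SIR model with fixed $p\in(0,1)$ and independent, identically distributed periods, the $O(n/s)$ guarantee for all $s$ holds precisely when the period is constant. For every other distribution, we determined the optimal approximation ratio up to a constant factor. We also determined the optimal additive error, up to a leading constant and the constant multiplying $h(\sigma)$ in the exponent.

For continuous time our results are not quite tight. All the lower bounds hold for any non-constant $T\in(0,1]$, which includes exponential periods. Lemma 3.1, however, uses the guaranteed first infectious step. Without it, Case 1 with $\omega=\emptyset$ and all open arcs regarded as late still gives $N_v(k)\le km^{-k}$. Taking $k=\ln n/(2\ln(1/m))$ then yields Theorem 4.2 with $\sigma$ in place of $h(\sigma)$ and $\ln n$ in place of $\Lambda$. Closing this gap remains open. It would also be useful to find conditions, satisfied by real contact networks, that exclude long chains of one-way links.
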